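# The Cost of Per-Match Bias in Pricing Combinatorial Prediction Markets for Tournaments

Claude

*Autonomous unpublished manuscript*

## Abstract

Xia and Pennock's Monte-Carlo algorithm prices a tournament prediction market efficiently if historical win rates approximate the price of every outcome within a constant factor. They motivate this assumption by arguing that the market's bias on each single match is small. We determine what this weaker premise is worth. Suppose that each of the $n$ matches, given the earlier results, is priced within a factor $1\pm\delta$ of its historical win rates. For fixed $\delta$ and a small fixed additive error, the worst-case number of queries to the market state needed for pricing is $e^{nC+o(n)}$, where $C$ is a Chernoff information. Under the randomized Strong Exponential Time Hypothesis and for rational $\delta$, the same exponent is optimal for running time, even if the state is an explicit list of trades in disjunctive normal form (DNF). As $\delta\to0$ we have $C\sim\delta^2/8$, against an exponent of $\delta^2/2$ for non-adaptive methods and $2\delta$ for multiplicative error. If the bias of each match depends only on its own sub-bracket, we give a fully polynomial randomized approximation scheme (FPRAS) for DNF securities for every fixed $\delta$.

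## 1 Introduction

A prediction market sells contracts that pay \$1 if a stated event occurs, and the going price of a contract serves as a forecast. A single-elimination tournament with $n$ matches has $2^n$ outcomes. Hanson's *logarithmic market scoring rule (LMSR)* [8] assigns a weight to each of them. One weight is easy to compute from the trades. A price, however, is a ratio of two exponentially long sums of weights, and computing it is #P-hard [4; 5].

Xia and Pennock [23] approximate these sums by importance sampling from the distribution $\pi_h$ defined by historical win rates. Their sample size is proportional to $c^4$, where $c$ is the factor within which $\pi_h$ approximates the market. They assume that $c$ is constant, on the grounds that traders depart only slightly from history on any one match.

Small departures multiply, though. If each match may be off by 20%, then $c$ can be $1.5^{n/2}$, and $c^4$ exceeds the number of outcomes. We ask how much of this cost is unavoidable. Xia and Pennock's question of whether a better sampling distribution exists is a special case.

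**Our contribution.** We assume only a bias of at most $\delta$ per match, and we find the exact worst-case exponent for pricing with small additive error. The lower bound hides a trend beneath a plateau of equal weights. It holds unconditionally for algorithms that query weights. Under the randomized Strong Exponential Time Hypothesis (SETH), a coding argument extends it to algorithms that read a list of DNF trades.

A new recursive algorithm attains this exponent. For small $\delta$, its cost is about the fourth root of the cost of importance sampling from any distribution chosen without looking at the trades.

For multiplicative error and small $\delta$, we show that $c^4$ can be improved to $c^2$ and hardly further. The picture changes if each match is biased only by the matches leading to it, as in Xia and Pennock's motivating example. There we obtain an FPRAS for every fixed $\delta$, although $c$ may still be exponential.

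**Other related work in AI.** Other approaches to combinatorial pricing restrict the securities [5; 17] or use integer programming [14]. Hossain et al. [9] relate the cost of exact market operations to VC dimension. These papers do not treat bounded per-match bias. With even win rates, our markets are Santha–Vazirani sources [20].

Chatterjee and Diaconis [3] show that the sample size of importance sampling is governed by Kullback–Leibler divergence, and Block and Shetty [1] characterize estimation from independent proposals. Our algorithm gets below that barrier by querying adaptively. Work on backtracking and particle filtering [7; 19; 21; 24] studies samplers that are given approximate values for partial outcomes. We are given weights of complete outcomes only, and producing the missing values is our main algorithmic task.

## 2 Preliminaries

### 2.1 LMSR-based Markets for Tournaments

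There are $2^m$ teams and $n=2^m-1\ge3$ matches, numbered round by round. An outcome is a valuation $x\in\{0,1\}^n$, where $x_t$ says which branch wins match $t$. A security is a Boolean function $F$ of the outcome. As in [23], a DNF is a disjunction of $k$ *clauses*, each a conjunction of literals.

Let $q(x)$ be the net payout owed to traders in outcome $x$, and let $b$ be the liquidity. The *weight* of $x$ is $w(x)=e^{q(x)/b}$. The price distribution is $I(x)=w(x)/\sum_y w(y)$, and the price of $F$ is $I(F)=\sum_xF(x)I(x)$.

A *query* returns $w(x)$ for a chosen $x$. An algorithm is *non-adaptive* if it chooses all its queries before seeing any answer. Algorithm 1 of [23] is non-adaptive whenever its sampling distribution does not depend on $q$. All algorithms must succeed with probability $3/4$. In our upper bounds, a *step* is a query, an evaluation of $F$, a random draw or an arithmetic operation.

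### 2.2 Per-Match Bias

Let $h(T,T')\in(0,1)$ be the win rate of $T$ against $T'$. The distribution $\pi=\pi_h$ plays the matches in order at these rates. A *prefix* is a valuation of the first few matches.

**Definition 1** *A market has* bias $\delta\in(0,1)$ *if, for every prefix $u$ and each result $a$ of the next match,*
$$(1-\delta)\,\pi(a\mid u)\le I(a\mid u)\le(1+\delta)\,\pi(a\mid u).$$
*It is* local *if $I(a\mid u)$ depends on $u$ only through the matches that lead, directly or indirectly, to the next match.*

Algorithms know $h$ and $\delta$. Put $K=(1+\delta)/(1-\delta)$. Bias $\delta$ gives $(1-\delta)^n\le I/\pi\le(1+\delta)^n$. So $\pi$ is a $c$-approximation in the sense of [23] with
$$c=K^{n/2}.$$
This value is attained when $h\equiv1/2$ and every match is fully biased toward 1.

We will use the following test. If $h\equiv1/2$ and flipping one coordinate never changes $w$ by more than a factor $K$, then the market has bias $\delta$. Indeed, pairing the completions of $u0$ and $u1$ shows that the conditional odds lie in $[1/K,K]$.

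### 2.3 Two Exponents

Define $\alpha$ by $(1+\delta)^\alpha(1-\delta)^{1-\alpha}=1$, and let
$$C=\alpha\ln(2\alpha)+(1-\alpha)\ln(2-2\alpha),\qquad D=\tfrac{1+\delta}2\ln(1+\delta)+\tfrac{1-\delta}2\ln(1-\delta).$$
These are the Chernoff information [6] and the Kullback–Leibler divergence between a coin with heads probability $(1+\delta)/2$ and a fair coin.

The increasing function $a\mapsto a\ln(1+\delta)+(1-a)\ln(1-\delta)$ is negative at $1/2$ and equals $D>0$ at $(1+\delta)/2$. Hence $1/2<\alpha<(1+\delta)/2$. It follows that $\rho=\alpha/(1-\alpha)$ lies in $(1,K)$ and that $0<C<D\le\delta^2$. Taylor expansion gives $C=\delta^2/8+O(\delta^4)$ and $D=\delta^2/2+O(\delta^4)$.

For $0\le a\le t$ we have
$$(1+\delta)^a(1-\delta)^{t-a}=K^{a-\alpha t},\qquad(2\alpha)^a(2-2\alpha)^{t-a}=e^{tC}\rho^{a-\alpha t},\tag{1}$$
and therefore
$$\Pr(\mathrm{Bin}(t,\tfrac12)=a)=e^{-tC}\rho^{\alpha t-a}\Pr(\mathrm{Bin}(t,\alpha)=a).\tag{2}$$

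## 3 Overview of Our Results

Our upper bounds hold for every $h$, and our lower bounds use $h\equiv1/2$. The first two theorems concern a single first-round match.

**Theorem 1** *Pricing the security "$x_1=1$" within additive error $\delta/8$ in all markets of bias $\delta$ requires at least $(\delta/16)e^{nC}$ queries.*

In the next theorem the input is a list, of total size $s$, of DNF securities and positions in them. Positions are integer multiples of $b\ln K$, of either sign.

**Theorem 2** *Fix a rational $\delta\in(0,1)$ and $\gamma>0$. Under SETH, no randomized algorithm with running time $e^{n(C-\gamma)}s^{O(1)}$ prices "$x_1=1$" within additive error $\delta/8$ in all such markets of bias $\delta$.*

A query can be answered from the list in time polynomial in $s$. Hence the following theorem matches both exponents.

**Theorem 3** *Let $0<\delta\le1-1/n$, $0<\epsilon<1$ and $\Delta=\delta\sqrt{n\ln n}+\ln n$. In a market of bias $\delta$, any security can be priced within additive error $\epsilon$ in $e^{nC+O(\Delta)}\epsilon^{-2}\ln(2/\epsilon)$ steps.*

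By Theorems 1 and 3, polynomially many queries in $n$ and $1/\epsilon$ suffice if and only if $\delta=O(\sqrt{(\log n)/n})$. The bound $c^4$ is polynomial only for $\delta=O((\log n)/n)$.

**Theorem 4** *Fix $\delta$ and an additive error $0<\epsilon\le\delta/8$. Non-adaptive pricing in markets of bias $\delta$ requires $\Omega(e^{nD})$ queries. Importance sampling from $\pi_h$ succeeds with $e^{nD+O(\sqrt n)}$ queries.*

So no distribution chosen in advance has a better worst-case exponent than $\pi_h$ for this task. The last theorem returns to multiplicative error, the guarantee of [23].

**Theorem 5** *Fix $\delta$, and consider pricing a DNF security $F$ within a factor $1\pm\epsilon$, where $\epsilon\le1/2$, in markets of bias $\delta$.*

*(a) $O(c^2k/\epsilon^2)$ queries suffice. Even for one clause, $\Omega(c^{2/(1+\log_2K)})$ are necessary.*

*(b) For local markets there is an FPRAS taking $n^{\log_2K}\mathrm{poly}(n,|F|,1/\epsilon)$ steps, where the degree of the polynomial does not depend on $\delta$. Even for one clause, $n^{\log_2K}/(\log n)^{O(1)}$ queries are necessary.*

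**Example 1** Let $\delta=0.2$, and write each cost as $e^{\beta n+o(n)}$. The bound $c^4$ has $\beta\approx0.81$. For multiplicative error the optimal $\beta$ lies between $0.25$ and $0.41$. For additive error it is about $0.020$ without adaptivity and $0.0051$ with it. □

## 4 Hiding a Trend under a Plateau

Let $h\equiv1/2$. A *tip* for match $t$ is a predicted result, which may depend on $x_1,\dots,x_{t-1}$. Given a tip for every match, let $A(x)$ be the number of correct tips. Put
$$a_0=\lfloor\alpha n-\log_K(4/\delta)\rfloor .$$
The *plateau market* of these tips has weights $w(x)=K^{\max(A(x)-a_0,\,0)}$. Since $1<\rho<K$, every integer $a>a_0$ satisfies
$$\rho^{\alpha n-a}\le4/\delta.\tag{3}$$

**Lemma 1** *A plateau market has bias $\delta$, and the price of "the first tip is correct" is at least $1/2+0.3\delta$.*

**Proof.** Let $y_t$ indicate that tip $t$ is correct. The map $x\mapsto y$ is a bijection on prefixes of each length. Flipping one coordinate of $y$ changes the weight by at most a factor $K$, so the bias is $\delta$.

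The weight is proportional to $\max(\eta,L)$, where $L=K^{A-\alpha n}$ and $\eta=K^{a_0-\alpha n}\le\delta/4$. By (1), for uniform $y$ we have $E[L]=1$ and $E[y_1L]=(1+\delta)/2$. Hence the price is at least $(1+\delta)/(2+\delta/2)\ge1/2+0.3\delta$. □

**Proof of Theorem 1.** Use the bits of a uniformly random string $\sigma$ as tips. By Lemma 1, a correct estimate reveals $\sigma_1$.

Run the algorithm with every query answered by 1. Its queries and output are then independent of $\sigma$, so it identifies $\sigma_1$ with probability at most $1/2$. By (2) and (3), each of its $Q$ queries has $A(x)>a_0$ with probability at most $(4/\delta)e^{-nC}$. If none does, this run coincides with the real run. Thus $3/4\le1/2+Q(4/\delta)e^{-nC}$. □

## 5 Building the Plateau from DNF Trades

To hide the tips from an algorithm that reads the trades, we make them encode the solution of a formula. The code is a random variable-length code that stops when a score crosses a threshold, as in coding with feedback [18]. Every outcome off the plateau will contain enough information to recover the solution. To obtain DNFs we guess a few intermediate values and check them locally, following an idea of Valiant [22].

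We use SETH [10] in its randomized form: for every $\beta>0$ there is a $\kappa$ such that $\kappa$-SAT on $N$ variables has no randomized $O(2^{(1-\beta)N})$-time algorithm. Calabro et al. [2] prove that this statement is unchanged if formulas are promised to have at most one solution.

**Proof of Theorem 2.** Suppose the algorithm exists, without loss of generality with $\gamma<C$. Fix $\kappa$ and a large constant $r$. For large $n=2^m-1$, let $N=N(n)$ be the largest multiple of $r^2$ such that
$$N+r^2\le nC/\ln2-\log_2(4/\delta)-1.\tag{4}$$
Let $\varphi$ be a $\kappa$-CNF on $N$ variables with at most one solution. Split an assignment $z$ into groups $z_1,\dots,z_{r^2}$ of $d=N/r^2$ bits each.

*The code.* For every $\zeta\in\{0,1\}^d$ draw an independent uniform codeword $\sigma(\zeta)\in\{0,1\}^n$. A correct tip scores $\log_2(2\alpha)$ and an incorrect tip scores $\log_2(2-2\alpha)$. Round both numbers down to rationals, by at most $1/n$.

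For an interval $J$ of matches and an outcome $x$, let $\Lambda(J,x)$ be the sorted list of all $\zeta$ whose codeword, used as tips on $J$, scores at least $d$. It depends only on the restriction of $x$ to $J$.

A random codeword has $E[2^{\text{score}}]\le1$, so each $\zeta$ is listed independently with probability at most $2^{-d}$. A given list therefore has $n$ or more entries with probability at most $\binom{2^d}{n}2^{-dn}\le1/n!$. There are at most $n^22^n$ lists. So with probability $1-o(1)$ all have fewer than $n$ entries, and we assume this from now on.

*The tips.* An assignment $z$ defines tips as follows. Use $\sigma(z_1)_t$ as the tip for match $t$ until the score first reaches $d$. This ends *segment* 1. Reset the score, continue with $\sigma(z_2)_t$, and so on. After segment $r^2$, all tips are 0. Let $A_z(x)$ count the correct tips.

If $A_z(x)>a_0$, then all $r^2$ segments end. Indeed, (1), (3) and (4) show that the total score is at least $N+r^2$. A finished segment scores less than $d+1$ and an unfinished one less than $d$. So with fewer than $r^2$ finished segments, the total would be below $r^2(d+1)=N+r^2$.

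*Records.* Divide the matches into *pieces* by cutting at the ends of segments and at the multiples of $\lceil n/r\rceil$. There are at most $r^2+r$ pieces, each of length at most $\lceil n/r\rceil$. Fewer than $r$ segments consist of several pieces. Call these *split*.

When all segments end, the *record* of $(z,x)$ consists of:

- the endpoints of the segments;
- the number of correct tips in each piece;
- the value $z_i$, for each split segment $i$;
- the position of $z_i$ in $\Lambda(J,x)$, for each unsplit segment $i$ with interval $J$.

There are at most $n^{O(1)}2^{rd}\le n^{O(1)}2^{n/r}$ syntactically possible records. Such a record $R$ and an outcome $x$ determine an assignment $z(R,x)$, provided that the list positions exist. Let $E_R$ be the set of $x$ such that $z(R,x)$ exists, satisfies $\varphi$, and has record $R$ on $x$.

Membership in $E_R$ is the conjunction of the following conditions.

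1. For each piece, the list position (if needed) exists and the number of correct tips is as stated. If the piece belongs to a segment, then the running score is below $d$ throughout the piece, except at the stated end of the segment, where it is at least $d$.
2. Each clause of $\varphi$ is satisfied by $z(R,x)$.

A condition of the first kind reads only its own piece of $x$. This is because the tips there are determined by $R$ and that piece, and the score on entering the piece is determined by the counts in $R$. A condition of the second kind reads at most $\kappa$ pieces. Truth tables thus give a DNF for the complement of $E_R$, of size $n^{O(1)}2^{\kappa n/r}$.

*The market.* For each record $R$ whose total count $A(R)$ exceeds $a_0$, take the position $-(A(R)-a_0)\,b\ln K$ in this DNF. The weights are then proportional to $K^{e(x)}$, where
$$e(x)=\sum_R\max(A(R)-a_0,0)\,\mathbf 1[x\in E_R].$$
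The list of trades has size $2^{O(\kappa n/r)}n^{O(1)}$ and can be built within the same time bound.

If $\varphi$ has no solution, every $E_R$ is empty and "$x_1=1$" has price $1/2$. Suppose it has the unique solution $z$. Then $x\in E_R$ holds exactly when $R$ is the record of $(z,x)$, and this record exists whenever $A_z(x)>a_0$. So $e(x)=\max(A_z(x)-a_0,0)$, and we have a plateau market. By Lemma 1, the price differs from $1/2$ by at least $0.3\delta$. Both markets have bias $\delta$, and an estimate within $\delta/8$ tells them apart.

*Running time.* For $r$ large enough, we have decided $\varphi$ in time $O(e^{n(C-\gamma/2)})=O(2^{(1-\gamma/(2C))N})$.

Given a formula with any large number $N'$ of variables, choose the largest $n=2^m-1$ with $N(n)\le N'$. Then $N(n)\ge N'/3$. Enumerate the values of the other $N'-N(n)$ variables, and decide each resulting formula by a majority of $O(N')$ independent runs. The total time is $2^{(1-\gamma/(6C))N'}$ up to a polynomial factor. The saving does not depend on $\kappa$, which contradicts SETH. □

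## 6 Estimating the Weight of a Prefix

We now prove Theorem 3, for arbitrary $h$. Let $f=w/\pi$ and $M(u)=E_\pi[f\mid u]$, so that $\pi(u)M(u)$ is the total weight of the completions of $u$. Definition 1 says that
$$M(ua)/M(u)=I(a\mid u)/\pi(a\mid u)\in[1-\delta,1+\delta].$$
This section estimates $M(u)$ within a factor $e^{O(\Delta)}$. Section 7 turns the estimates into prices.

We group the matches into blocks, with the following parameters:

- $\tau=\min\{n,\lceil\sqrt{n\ln n}/\delta\rceil\}$ is the block length, and $H=\lceil n/\tau\rceil$;
- $G$ is the least power of two that is at least $K(\tau+1)e^{\tau C}$;
- $W$ is the least power of two that is at least $e^{\tau\delta^2}$;
- $B^*=WG^H$ and $\ell=5+\log_2B^*$.

We have $K\le2n$, $\tau C\le\tau\delta^2=O(\Delta)$ and $H\ln n=O(\Delta)$. Hence
$$B^*=e^{nC+O(\Delta)},\qquad\ell^H=e^{O(\Delta)}.\tag{5}$$

The *height* of a prefix $u$ is $\lceil(n-|u|)/\tau\rceil$. A *random extension* of an incomplete prefix plays the next $\min(\tau,n-|u|)$ matches according to $\pi$. This lowers the height by one.

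**Lemma 2** *Let $v$ be a random extension of $u$, and let $\xi=M(v)/M(u)$. For each $(a,P)\in\{(1,W),(1/G,G)\}$ there is a power of two $N\le P$ with $\Pr(\xi\ge aN/\ell)\ge1/(4N)$.*

**Proof.** After padding with ones, $\xi$ is a product of $\tau$ factors in $[1-\delta,1+\delta]$, each with conditional mean 1 given the past. Let $\xi^*$ be a product of $\tau$ independent factors uniform on $\{1-\delta,1+\delta\}$. A concave function lies above its chords. Replacing the factors one at a time, starting from the last, therefore gives $E[g(\xi)]\ge E[g(\xi^*)]$ for every concave $g$.

Taking $g(z)=z-z^2/(4W)\le\min(z,W)$ gives
$$E[\min(\xi,W)]\ge1-(1+\delta^2)^\tau/(4W)\ge3/4.$$
Next take $g(z)=\min(z,1)$. A mode $i$ of $\mathrm{Bin}(\tau,\alpha)$ has probability at least $1/(\tau+1)$ and satisfies $|i-\alpha\tau|\le1$. By (1) and (2),
$$E[\min(\xi,1)]\ge\min(K^{i-\alpha\tau},1)\,\frac{e^{-\tau C}\rho^{\alpha\tau-i}}{\tau+1}\ge\frac{e^{-\tau C}}{K(\tau+1)}\ge\frac1G.$$
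In both cases, $E[\min(\xi,aP)]\ge a/2$.

If no suitable $N$ existed, we could integrate the tail of $\xi$ over $[0,aP]$, splitting at the points $aN/\ell$, to get
$$E[\min(\xi,aP)]\le\frac a\ell+\frac{a\log_2P}{4\ell}+\frac a4<\frac a2.$$
This is a contradiction. □

The first case of Lemma 2 says that at most $W$ extensions suffice to find a substantial share of $M(u)$. The second says that at most $G$ suffice to find a share of about $1/G$. Algorithm 1 combines them so that only $G$ is paid for repeatedly. It tests whether $M(u)$ is large compared with a threshold $y$, using a budget $B$ that is a power of two. Its loops adapt successive halving [12] and Hyperband [15] to a recursion.

**Algorithm 1: Test$(u,y,B)$**

```
1  If u is a complete valuation, accept iff f(u) ≥ y, and stop.
2  repeat 10ℓ times
3      for N = 1, 2, 4, ..., B do
4          Let S be a list of N independent random extensions of u.
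5          for i = 1, 2, 4, ..., N do
6              Keep in S those v for which Test(v, iy, iB/N) accepts.
7              If |S| ≥ N/i, accept and stop.
8  reject.
```

**Lemma 3** *Let $u$ have height $j$, let $1\le B\le B^*$, and put $\phi_j(B)=\min\{1,B/(WG^j)\}$.*

*(a) Test$(u,y,B)$ makes at most $2(20\ell^3)^jB$ calls in total.*

*(b) It accepts with probability at most $(10\ell^3)^jM(u)/y$.*

*(c) If $B\ge G^j$ and $y\le\ell^{-j}\phi_j(B)M(u)$, it accepts with probability at least $1-1/(2\ell)$.*

**Proof.** Call one execution of lines 6–7 a *stage*. A call has at most $10\ell^3$ stages.

(a) At most $2N/i$ extensions enter stage $i$, since otherwise the previous stage would have accepted. A stage thus hands out a total budget of at most $2B$. The calls at recursion depth $t$ have total budget at most $(20\ell^3)^tB$, and each has budget at least 1. Sum over $t\le j$.

Parts (b) and (c) are immediate for $j=0$, and we proceed by induction.

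(b) Imagine that stage $i$ tests all $N$ original extensions. Since $E[M(v)]=M(u)$, the expected number that pass is at most $(N/i)(10\ell^3)^{j-1}M(u)/y$. Acceptance requires $N/i$ of them to pass. Apply Markov's inequality and sum over the stages.

(c) Choose $(a,P)=(1,W)$ if $B\ge WG^{j-1}$, and $(a,P)=(1/G,G)$ otherwise. In either case,
$$B/P\ge G^{j-1}\qquad\text{and}\qquad\phi_j(B)\le a\,\phi_{j-1}(B).$$
Take $N$ from Lemma 2. With probability at least $1-e^{-1/4}>1/5$, the list drawn for this $N$ contains some $v$ with $M(v)\ge aNM(u)/\ell$.

At each stage $i$, this $v$ receives the budget $iB/N\ge G^{j-1}$. Its threshold satisfies
$$iy\le\ell^{-(j-1)}\,\frac iN\,\phi_{j-1}(B)\,M(v)\le\ell^{-(j-1)}\phi_{j-1}(iB/N)\,M(v),$$
where the last step uses $i/N\le1$. By induction and a union bound, $v$ passes all of its at most $\ell$ tests with probability at least $1/2$. In that event the algorithm accepts at stage $N$ or earlier.

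Each repetition therefore accepts with probability at least $1/10$. All of them fail with probability at most $e^{-\ell}\le1/(2\ell)$. □

**Proposition 1** *Let $\Gamma=10(10\ell^3)^H=e^{O(\Delta)}$. For any prefix $u$, in $e^{nC+O(\Delta)}$ steps we can compute a number $\hat M(u)$ that lies in $[M(u)/\Gamma,\Gamma M(u)]$ with probability at least $1-2^{-n-4}$.*

**Proof.** By Lemma 3, Test$(u,y,B^*)$ accepts with probability at least $9/10$ if $y\le\ell^{-H}M(u)$. It accepts with probability at most $1/10$ if $y\ge\Gamma M(u)$.

Query one completion $x$ of $u$. Then $f(x)$ is within a factor $K^n$ of $M(u)$. For each integer $i$ with $|i|\le\log_2(2\Gamma K^n)$, run the test $O(n)$ times with $y=2^if(x)$. Return the largest $y$ accepted by a majority, or $f(x)$ if there is none. By Hoeffding's inequality, the result lies in $[M(u)/(2\ell^H),\Gamma M(u)]$ with the required probability. The cost follows from Lemma 3(a) and (5). □

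## 7 Sampling a Valuation

We remove the factor $\Gamma$ with the backtracking walk of Sinclair and Jerrum [21]. We include its short analysis.

**Proof of Theorem 3.** Compute each $\hat M(u)$ when it is first needed, and store it. For complete valuations use the exact value $f$. This is equivalent to drawing all estimates in advance, and with probability at least $15/16$ they are all within a factor $\Gamma$. Assume that they are.

In the binary tree of prefixes, give the edge from $v$ to its parent the weight $\omega(v)=\pi(v)\hat M(v)$. Consider the random walk that stays put with probability $1/2$ and otherwise follows an edge chosen in proportion to its weight. Let $Z=\sum_xw(x)$ and $V=2\sum_v\omega(v)\le2n\Gamma Z$.

The stationary distribution $\nu$ is the weighted degree divided by $V$. It gives mass at least $1/(2n\Gamma^2)$ to the root and at least $1/(2n\Gamma)$ to the leaves. Conditioned on the leaves, it is exactly $I$.

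The subtree rooted at a nonroot node $v$ has mass at most $2n\Gamma\pi(v)M(v)/V\le2n\Gamma^2\omega(v)/V$. For any function $g$, Cauchy–Schwarz along paths from the root gives
$$\mathrm{Var}_\nu(g)\le\sum_u\nu(u)\big(g(u)-g(\mathrm{root})\big)^2\le2n^2\Gamma^2\sum_v\frac{\omega(v)}V\big(g(v)-g(\mathrm{parent}(v))\big)^2.$$
The last sum is twice the Dirichlet form of the walk, so the spectral gap is at least $1/(4n^2\Gamma^2)$.

After $O(n^2\Gamma^2\ln(n\Gamma/\epsilon))$ moves from the root, the walk is within total variation distance $\epsilon/(16n\Gamma)$ of $\nu$. It is then at a leaf with probability at least $1/(4n\Gamma)$, and the law of that leaf is within $\epsilon/4$ of $I$.

Run $O(n\Gamma/\epsilon^2)$ independent walks, and average $F$ over those that end at leaves. The average is within $\epsilon$ of $I(F)$ with probability at least $7/8$. Each move needs at most three estimates, so Proposition 1 gives the stated cost. □

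## 8 Sampling from a Distribution Chosen in Advance

**Proof of Theorem 4.** For the lower bound, let $h\equiv1/2$ and draw $\sigma\in\{0,1\}^n$ uniformly. Let $L(x)$ be the product, over $t\ge2$, of $1+\delta$ if $x_t=\sigma_t$ and $1-\delta$ otherwise. Define $\theta$ so that $K\theta$ is the value of $L$ at $\lfloor(n-1)(1+\delta)/2\rfloor$ agreements. Then $\theta\ge e^{(n-1)D}/K^2$. Set
$$w(x)=\begin{cases}L(x)&\text{if }x_1=\sigma_1,\\ \max\{\min(L(x),\theta),\,L(x)/K\}&\text{otherwise.}\end{cases}$$
One flip changes $w$ by at most a factor $K$, so the bias is $\delta$.

Under the distribution proportional to $L$, the number of agreements is $\mathrm{Bin}(n-1,(1+\delta)/2)$. A binomial variable is at least the floor of its mean with probability at least $1/2$ [11]. So $L\ge K\theta$ with probability at least $1/2$.

It follows that the total weight of $x_1\ne\sigma_1$ is at most $(1+1/K)/2=1/(1+\delta)$ times that of $x_1=\sigma_1$. The latter event therefore has price above $1/2+\delta/6$, and a correct estimate reveals $\sigma_1$.

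A query with $L(x)\le\theta$ returns $L(x)$, which does not involve $\sigma_1$. For fixed $x$ we have $E_\sigma[L(x)]=1$, so $L(x)>\theta$ has probability at most $1/\theta$. With $Q$ queries chosen in advance we get $3/4\le1/2+Q/\theta$, as required.

The upper bound is the truncation argument of [3]. Under $I$, the variable $\ln(I/\pi)$ is a sum of $n$ terms in $[\ln(1-\delta),\ln(1+\delta)]$. Each has conditional mean at most $D$, by convexity of $z\ln z$. For fixed $\eta>0$, Azuma's inequality gives $I(\{I/\pi>\theta'\})\le\eta$ for some $\theta'=e^{nD+O(\sqrt n)}$.

Split $FI/\pi$ according to whether $I/\pi\le\theta'$. Under $\pi$, the first part has second moment at most $\theta'$ and the second has mean at most $\eta$. So the average of $FI/\pi$ over $Q$ samples has expected absolute error at most $\sqrt{\theta'/Q}+2\eta$. Apply this to $F$ and to the constant 1, with $\eta$ a small multiple of $\epsilon$ and $Q=\lceil\theta'/\eta^2\rceil$. The ratio of the two averages estimates $I(F)$, and the unknown normalization cancels. □

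## 9 Pricing with Multiplicative Error

### 9.1 Rare Clauses

**Lemma 4** *Let $h\equiv1/2$. Choose $d\ge1$ key matches and $t$ matches later than all of them, with $K^t\ge2^{d+2}$. Pricing the clause "all $t$ later matches have result 1" within a factor $1\pm1/2$ requires $2^{d-1}$ queries in markets of bias $\delta$. If every key match leads to every one of the $t$ matches, this holds even for local markets.*

**Proof.** In the null market all matches are independent. The $t$ later matches have result 1 with probability $(1-\delta)/2$, and the others are fair. For $\sigma\in\{0,1\}^d$, market $\sigma$ is the same, except that this probability becomes $(1+\delta)/2$ when the key matches spell $\sigma$. Use the probabilities of outcomes as weights. These markets have bias $\delta$, and they are local under the extra hypothesis.

In market $\sigma$ the clause costs at least $2^{-d}K^t\ge4$ times its null price, so the algorithm must distinguish the two. A query does so only if its key matches spell $\sigma$. Choosing $\sigma$ uniformly and comparing with the run on the null market gives $Q2^{-d}\ge1/2$. □

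**Proof of Theorem 5(a).** Apply Lemma 4 to the first $d=\lfloor(n\log_2K-2)/(1+\log_2K)\rfloor$ matches, with $t=n-d$. This gives $\Omega(K^{n/(1+\log_2K)})$ queries, and $K^n=c^2$.

For the upper bound, the importance-sampling terms of [23] are positive and lie within a factor $c^2k$ of one another. Their second moment is thus at most $c^2k$ times their squared mean. Chebyshev's inequality completes the proof. □

### 9.2 Local Markets

The algorithm below combines the table of winners in Algorithm 3 of [23] with recursive rejection. It is in the spirit of divide-and-conquer Monte-Carlo methods [16].

**Proof of Theorem 5(b).** For the lower bound, take a match in round $j=\lceil\log_2(m\log_2K+1)\rceil$. Its *sub-bracket*, consisting of itself and all matches leading to it, has at least $m\log_2K$ matches. Choose $d=\lfloor(m-j)\log_2K\rfloor-2$ of them as keys. As later matches, use the $m-j$ that follow it on the path to the final. Lemma 4 gives $K^{m-j}/16\ge n^{\log_2K}/(\log n)^{O(1)}$ queries.

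For the algorithm, write $I=\prod_vp_v$, where $p_v$ is the conditional price of the result of match $v$. By locality, $p_v$ is a function of the sub-bracket of $v$.

We can evaluate $p_v$ with at most $2^m$ queries. Fix all matches off the path from $v$ to the final. For each result of $v$, sum the weights over the later matches on that path. The factors of these later matches sum to one, and no other factor except $p_v$ involves a match on the path. So the two sums are proportional to the two values of $p_v$.

Fix a satisfiable clause. Let $S(v,T)$ be the set of valuations of the sub-bracket of $v$ that are consistent with the clause and in which team $T$ wins $v$. For $y\in S(v,T)$, let $p(y)$ be the product of the factors in that sub-bracket. Put $\eta=\epsilon/(4n)$. Round by round, we construct numbers $\hat Z(v,T)$ and samplers with laws $P_{v,T}$ on $S(v,T)$ such that, for $v$ in round $j$,
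$$\hat Z(v,T)\,P_{v,T}(y)=e^{\pm(2^j-1)\eta}\,p(y)\qquad\text{for all }y\in S(v,T).\tag{6}$$
Here $e^{\pm a}$ denotes a factor in $[e^{-a},e^a]$. In round 0 each team has $\hat Z=1$. We set $\hat Z(v,T)=0$ when $S(v,T)$ is empty, which is read off from the clause.

Otherwise, let $v'$ and $v''$ feed $v$, with $T$ on the side of $v'$. A *trial* has three steps.

1. Choose an opponent $T'$ with probability proportional to $h(T,T')\hat Z(v'',T')$.
2. Sample from $P_{v',T}$ and $P_{v'',T'}$, and let $T$ win $v$. Call the resulting valuation $y$.
3. Accept with probability $p_v(y)/((1+\delta)h(T,T'))$, which lies in $[1/K,1]$.

The sampler repeats trials until one accepts. Let
$$U=(1+\delta)\,\hat Z(v',T)\sum_{T'}h(T,T')\hat Z(v'',T').$$
By induction, a trial produces and accepts $y$ with probability $e^{\pm(2^j-2)\eta}p(y)/U$. Estimate the overall acceptance probability within $e^{\pm\eta}$, and let $\hat Z(v,T)$ be $U$ times the estimate. This gives (6).

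By Chernoff bounds, $O(K\eta^{-2}\log(nk))$ trials per estimate make all estimates, for all clauses, accurate with probability $15/16$. A sample needs at most $K$ trials in expectation, each with two recursive calls. Its expected cost is therefore $(2K)^m\mathrm{poly}(n)$.

We finish as Karp, Luby and Madras [13] do. Let $\hat S$ be the sum of $\hat Z(\text{final},T)$ over all clauses and teams. Choose a clause and a team in proportion to these numbers, and sample $x$. Output $\hat S$ divided by the number of clauses that $x$ satisfies.

By (6) the output has mean $e^{\pm n\eta}I(F)$, and its values lie within a factor $k$ of one another. So an average of $O(k/\epsilon^2)$ outputs is within a factor $1\pm\epsilon$ of $I(F)$ with probability $7/8$. Stopping at 16 times the bound on the expected cost gives the FPRAS. □

## 10 Future Work

Our exponents are worst-case over the win rates. What is the exponent for a given uneven $h$? For multiplicative error in general markets, our two exponents agree only to first order as $\delta\to0$. Which is closer to the truth for large $\delta$? The trade lists in Theorem 2 have size exponential in an arbitrarily small fraction of $n$. Does the same exponent hold for lists of polynomial size? Finally, the term $\Delta$ in Theorem 3 dominates for 64 teams. Can it be reduced enough for adaptivity to pay off at that scale?
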